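# One Step of Look-Ahead Suffices in Dynamic Pricing With Censored Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian seller posts prices to buyers with i.i.d. valuations and observes a censored signal of each valuation. The knowledge-gradient (KG) strategy weights the value of the next observation by the time that remains. We show that it should be weighted by the time that has passed. With this change, KG is essentially minimax optimal under *every* censoring mechanism, for *every* convex class of distributions with smooth, strongly concave revenue curves. For every prior, its Bayes regret is within a factor $O(\log\log T)$ of the minimax regret. The factor is constant whenever the minimax regret grows like $T^\alpha\log^\kappa T$. No nondecreasing weight with a different order of growth has this property.

We also find the exact worst-case regret rates of myopic and standard KG pricing for smooth valuation densities. When buyers reveal their valuations after a purchase, myopic pricing matches the best rate possible with complete information, while standard KG is polynomially worse. When only sales are observed, the ranking is reversed.

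## 1 Introduction

A seller of a digital good quotes a price to each buyer in a long sequence. She has a prior on the distribution of valuations, and what she learns from a buyer depends on the price she quotes. The Bayes-optimal strategy is usually intractable, and two shortcuts are common. The *myopic* strategy maximizes expected revenue from the current buyer. The *knowledge-gradient* strategy also values one more observation, multiplying that value by the remaining horizon [Frazier *et al.*, 2008; Ryzhov *et al.*, 2012].

Chhabra, Das and Ryzhov (2018) ask when myopia is good enough and when look-ahead is needed. They compare *partial censoring*, where purchasers reveal their valuations, with *full censoring*, where only the purchase decision is seen. For uniform valuations, a Pareto prior and partial censoring, they prove that the myopic and KG prices coincide and have finite regret. These prices are also optimal among strategies that stay below the Pareto scale parameter. Under full censoring, their experiments favor KG. Their proofs use a special feature of this conjugate pair: censoring leaves the posterior unchanged.

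Myopic pricing can get stuck at an uninformative price [Harrison *et al.*, 2012]. Positive results for greedy rules cover bandits with diverse contexts [Bastani *et al.*, 2021], self-identifiable reward structures [Slivkins *et al.*, 2025] and parametric newsvendor models [Besbes *et al.*, 2022]. KG can also fail to learn [Russo and Van Roy, 2018]. Its offline version has finite-time bounds under a submodularity assumption [Wang and Powell, 2018], but we know of no sharp regret rates for KG pricing with general priors.

Optimal rates have instead come from algorithms designed for one kind of feedback. With full censoring and a smooth, curved revenue function, the rate is about $\sqrt T$ [Kleinberg and Leighton, 2003; Broder and Rusmevichientong, 2012]. Cesa-Bianchi *et al.* (2015) use elimination for one-sided feedback. Dai *et al.* (2026) show that the complete-information rate for monotone hazard rate distributions is about $T^{1/3}$, and attain it with menus.

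The closest results for general feedback use the information ratio or the decision-estimation coefficient. Lattimore (2022) determines the minimax regret of finite-action partial monitoring up to subpolynomial factors. Chen *et al.* (2024) characterize sample complexity for convex model classes up to polynomial factors. These results need no curvature, but their algorithms optimize over distributions on actions and over estimators.

**Contributions** Our main result (Theorem 2) is that one deterministic rule with no tuning parameter attains the minimax rate under any form of censoring, losing at most a factor $\log\log T$. The rule is KG with the remaining horizon replaced by the elapsed time. The theorem covers any fixed number of products and any mechanism, including noisy surveys, interval reports and occasional disclosure. The proof never computes the minimax rate. It turns any belief at which the rule makes little progress into a prior on which every strategy does badly. Theorem 10 shows that the weight must grow linearly.

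We then answer the question of Chhabra *et al.* for arbitrary priors on densities of smoothness $s\ge1$ with a single well-defined revenue peak. Table 1 gives the rates, all tight up to constants. The entries $T$ and, for the best strategy, $\sqrt T$ reflect known phenomena and are included for comparison.

| Strategy | Partial censoring | Full censoring |
|---|---|---|
| Myopic | $T^{1/(2s+1)}$ | $T$ |
| Standard KG | $T^{(2s+1)/(4s+1)}$ | $T^{(s+1)/(2s+1)}$ |
| Elapsed-time KG | $T^{1/(2s+1)}$ | $\sqrt T$ |
| Best possible | $T^{1/(2s+1)}$ | $\sqrt T$ |

Table 1: Worst-case Bayes regret over priors. For $s=1$ and partial censoring, standard look-ahead raises regret from $T^{1/3}$ to $T^{3/5}$.

## 2 The Model

A distribution $F$ is drawn from the seller's prior on a class $\mathcal F$. At each time $t=1,2,\dots$ she quotes $q_t$ from a compact convex set $Q\subset\mathbb R^d$, and a buyer arrives with an independent valuation $v_t\sim F$. The payment is a bounded function of $(q_t,v_t)$. Its mean $R_F(q_t)$ is linear in $F$, and is continuous in the price in all classes we consider.

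The seller observes only a signal $Y_t$, drawn given $(q_t,v_t)$ from a known Markov kernel. We call this kernel the *censoring mechanism*. All spaces are standard Borel and all maps are measurable.

With a single good, $Q=[0,1]$, $v\in[0,1]$ and $R_F(q)=qS_F(q)$, where $S_F(q)=\Pr_F(v\ge q)$. Under complete information, $Y=v$. Under partial censoring, $Y=v$ if $v\ge q$ and $Y=$ "no sale" otherwise. Under full censoring, $Y=\mathbf 1\{v\ge q\}$.

Let $\Delta_F(q)=\max R_F-R_F(q)$. The Bayes regret and our benchmark are

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Delta_F(q_t),\qquad V(T)=\sup_{\text{priors on }\mathcal F}\ \inf_{\text{strategies}}\mathrm{Reg}_T .$$

The worst-case regret of any algorithm over $\mathcal F$ is at least $V(T)$. Upper bounds in terms of $V$ therefore also hold in terms of the frequentist minimax regret.

We write $c,C$ for positive constants that may change between lines, and $\asymp$ for equality up to such constants. They depend only on the fixed parameters $b,\mu,\beta,s,L$ introduced below.

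## 3 Pricing with arbitrarily censored information

### 3.1 The Seller's Bayesian Updates

Fix a belief about $F$, with mean distribution $\bar F$. Let $p$ be any maximizer of $R_{\bar F}$, that is, a myopic price. Let $\bar F'$ be the posterior mean after one observation at price $q$. Define

$$\ell(q)=\Delta_{\bar F}(q),\qquad \Phi=\mathbb E\max R_F-\max R_{\bar F},\qquad K(q)=\mathbb E\max R_{\bar F'}-\max R_{\bar F}.$$

These are the immediate cost of quoting $q$, the value of perfect information, and the knowledge gradient. By linearity and the tower property,

$$\Phi=\mathbb E\Delta_F(p),\qquad \mathbb E\Delta_F(q)=\Phi+\ell(q),\qquad K(q)=\mathbb E\Delta_{\bar F'}(p)=\Phi-\mathbb E\Phi', \tag{1}$$

where $\Phi'$ is the value of $\Phi$ at the posterior. A subscript $t$ refers to the belief just before buyer $t$. Since $K\ge0$, the sequence $\mathbb E\Phi_t$ is nonincreasing.

### 3.2 Strategies

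A *look-ahead strategy* with weights $\lambda_t\ge0$ maximizes $\lambda_tK_t(q)-\ell_t(q)$. Let $M_t\ge0$ be the supremum of this expression. Exact maximization is unnecessary, and throughout we allow any choice satisfying

$$\lambda_tK_t(q_t)-\ell_t(q_t)\ge M_t/2. \tag{2}$$

**Myopic** pricing has $\lambda_t=0$.

**Standard KG**, as used by Chhabra *et al.*, has $\lambda_t=\delta/(1-\delta)$ for a discount factor $\delta$. We take $\delta=1-1/T$ with $T\ge2$, so that $\lambda_t=T-1$.

**Elapsed-time KG** has $\lambda_t=t$. More generally, we allow $t/b\le\lambda_t\le bt$ for a fixed $b\ge1$.

Call a belief *$t$-stalled* if

$$tK(q)\le4b^2\big(\ell(q)+\Phi\big)\quad\text{for all }q\in Q. \tag{3}$$

**Lemma 1.** *Elapsed-time KG satisfies*

$$\mathrm{Reg}_T\le2b\sum_{t=1}^T\mathbb E\big[\Phi_t\,\mathbf 1\{\text{the belief at time }t\text{ is }t\text{-stalled}\}\big].$$

*Proof.* By (1) and summation by parts,

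$$\sum_{t\le T}t\,\mathbb EK_t(q_t)=\sum_{t\le T}t(\mathbb E\Phi_t-\mathbb E\Phi_{t+1})\le\sum_{t\le T}\mathbb E\Phi_t .$$

By (2), $\ell_t(q_t)\le btK_t(q_t)-M_t/2$. Hence $\mathrm{Reg}_T\le\sum_t\mathbb E[2b\Phi_t-M_t/2]$. The bracket is negative unless $M_t\le4b\Phi_t$, and that inequality implies (3). ∎

Charging regret to a decreasing potential follows Russo and Van Roy (2018) and Lattimore and Szepesvári (2019). Here the potential is the myopic regret itself, so no entropy or covering number enters.

### 3.3 Optimality of the elapsed-time strategy

**Assumption A.** The class $\mathcal F$ is closed under mixtures. Each $R_F$ is continuously differentiable, and its gradient vanishes at some $x_F\in Q$. There are $0<\mu\le\beta$ such that, for all $F\in\mathcal F$ and $x,y\in Q$,

$$\nabla R_F(x)-\nabla R_F(y)=H(y-x)$$

for some symmetric matrix $H$ with eigenvalues in $[\mu,\beta]$.

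The last condition expresses smoothness and strong concavity. It holds, for example, when $\mu I\preceq-\nabla^2R_F\preceq\beta I$. Integrating along the segment from $x_F$ to $q$ gives

$$\Delta_F(q)\asymp|q-x_F|^2\asymp|\nabla R_F(q)|^2. \tag{4}$$

**Theorem 2.** *Under Assumption A, for every censoring mechanism, every prior on $\mathcal F$ and every $T$, elapsed-time KG satisfies*

$$\mathrm{Reg}_T\le Cd^2\sum_{t=1}^T\inf_{n\ge1}\frac{V(n)}{t\log(1+n/t)}\le C'd^2\,V(T)\log\log(T+2),$$

*where $C,C'$ depend only on $\mu,\beta,b$. If $V(T)=O(T^\alpha\log^\kappa T)$ with $\alpha,\kappa\ge0$ not both zero, then $\mathrm{Reg}_T=O(d^2T^\alpha\log^\kappa T)$, uniformly over priors.*

The strategy does not use $\mathcal F$, $\mu$, $\beta$ or $T$. The bound therefore holds simultaneously for every class that satisfies Assumption A and carries the prior.

The key step extracts a hard one-parameter family from a stalled belief. Using one-dimensional subfamilies of a convex class goes back to Donoho and Liu (1991). We bound the regret on this family by the van Trees argument [Gill and Levit, 1995], which Keskin and Zeevi (2014) also apply to pricing.

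**Lemma 3.** *Under Assumption A, every $t$-stalled belief on $\mathcal F$ satisfies $t\Phi\log(1+n/t)\le Cd^2V(n)$ for all $n\ge1$.*

*Proof.* Assume $\Phi>0$. In Steps 1–3, expectations refer to the stalled belief.

*Step 1: the family.* Let $G=\nabla R_F(p)$. Since $\bar F\in\mathcal F$, we have $\mathbb EG=0$. Let $\sigma^2$ be the largest eigenvalue of $\mathbb EGG^\top$, with unit eigenvector $u$, and put $Z=u\cdot G/\sigma$. Then

$$\mathbb EZ=0,\qquad\mathbb EZ^2=1,\qquad\mathbb E[ZG]=\sigma u.$$

The posterior mean $\bar F'$ also lies in $\mathcal F$, and $\nabla R_{\bar F'}(p)=\mathbb E[G\mid Y]$, where $Y$ is the signal at price $q$. So (1) and (4) give

$$\Phi\le Cd\sigma^2,\qquad K(q)\ge c\sigma^2\,\mathbb E\big[\mathbb E[Z\mid Y]^2\big]. \tag{5}$$

Set $\tau=\mu^2/(4\beta^2)$. For $\theta\in[-1,1]$ define

$$\rho_\theta=1+\tau\big(|Z|-\mathbb E|Z|+\theta Z\big),\qquad F_\theta=\mathbb E[\rho_\theta F].$$

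We have $\rho_\theta\ge1/2$ and $\mathbb E\rho_\theta=1$, so $F_\theta\in\mathcal F$. Write $R_\theta,\Delta_\theta,x_\theta$ for its revenue curve, gap and optimal price.

*Step 2: the optimal price moves with $\theta$.* We have $\nabla R_\theta(p)=\tau\mathbb E[(|Z|+\theta Z)G]$. By Cauchy–Schwarz in each direction, its norm is at most $2\tau\sigma$. Hence

$$|x_\theta-p|\le2\tau\sigma/\mu. \tag{6}$$

Let $\theta'>\theta$. Since $\nabla R_\theta(x_\theta)=0$,

$$\nabla R_{\theta'}(x_\theta)=(\theta'-\theta)\tau\,\mathbb E[Z\nabla R_F(x_\theta)]=(\theta'-\theta)\tau(\sigma u+w),$$

where $|w|\le\beta|x_\theta-p|\le2\tau\beta\sigma/\mu$. The left side equals $H(x_{\theta'}-x_\theta)$ for some $H$ as in Assumption A. So $\psi(\theta)=u\cdot x_\theta$ satisfies

$$\psi(\theta')-\psi(\theta)\ge(\theta'-\theta)\tau\sigma\Big(\frac1\beta-\frac{2\tau\beta}{\mu^2}\Big)=(\theta'-\theta)\frac{\tau\sigma}{2\beta}. \tag{7}$$

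*Step 3: information about $\theta$ is expensive.* At price $q$, the law of the signal under $F_\theta$ has density

$$e_\theta(q,y)=\mathbb E[\rho_\theta\mid Y=y]\ge1/2$$

with respect to its law under $\bar F$. This density is affine in $\theta$, with slope $\tau\mathbb E[Z\mid Y=y]$. The score $\partial_\theta\log e_\theta$ therefore has mean zero under $F_\theta$, and variance

$$I_\theta(q)\le2\tau^2\,\mathbb E\big[\mathbb E[Z\mid Y]^2\big].$$

By (4) and (6), $\ell(q)\le C(\Delta_\theta(q)+\sigma^2)$. Combining this with (3) and (5),

$$I_\theta(q)\le C\,\frac{\Delta_\theta(q)+d\sigma^2}{t\sigma^2}. \tag{8}$$

*Step 4: every strategy has large regret.* Consider a new prior under which the true distribution is $F_\theta$, and $\theta$ has density $\nu(\theta)=\frac{15}{16}(1-\theta^2)^2$. Take any strategy, and let $B$ be its Bayes regret over $n$ rounds. Put

$$U_j=\frac{\nu'(\theta)}{\nu(\theta)}+\sum_{i<j}\partial_\theta\log e_\theta(q_i,Y_i),\qquad z=\frac{Bd}{t\sigma^2}.$$

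Given $\theta$, the terms of the sum are martingale differences. Since $\int(\nu')^2/\nu=10$, inequality (8) gives, for $j\le n$,

$$\mathbb EU_j^2\le10+C\,\frac{B+jd\sigma^2}{t\sigma^2}\le\frac{Cd}{t}\big(j+t(1+z)\big).$$

Given the history before round $j$, including any random seed, the posterior density of $\theta$ is a polynomial that vanishes at $\pm1$. Its logarithmic derivative is $U_j$, so $U_j$ has conditional mean zero. Also $\mathbb E[U_j\mid\theta]=\nu'(\theta)/\nu(\theta)$. By (7),

$$\mathbb E\big[(u\cdot q_j-\psi(\theta))U_j\big]=-\int_{-1}^1\psi\nu'=\int_0^1\big(\psi(\theta)-\psi(-\theta)\big)|\nu'(\theta)|\,d\theta\ge c\sigma .$$

Cauchy–Schwarz and (4) now yield

$$\mathbb E\Delta_\theta(q_j)\ge\frac{c\,t\sigma^2/d}{j+t(1+z)}.$$

Sum over $j\le n$ and divide by $t\sigma^2/d$. This gives

$$z\ge c\log\Big(1+\frac n{t(1+z)}\Big)\ge c\big(\log(1+n/t)-z\big).$$

Hence $z\ge c\log(1+n/t)$, and (5) gives $B\ge cd^{-2}t\Phi\log(1+n/t)$. The strategy was arbitrary, so the same bound holds for $V(n)$. ∎

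*Proof of Theorem 2.* Lemmas 1 and 3 give the first inequality. For the second, take $n=T$. The times $T2^{-i-1}<t\le T2^{-i}$ contribute at most $CV(T)/(i+1)$ to the sum, and $0\le i\le\log_2T$. For the last assertion, take $n=t$ if $\alpha>0$ and $n=t^2$ if $\alpha=0$. ∎

## 4 Pricing with partially censored information

From now on there is a single good. Fix $s\ge1$, $L>1$ and $\mu\in(0,2)$, and let $k=\lceil s\rceil-1$. Let $\mathcal H$ consist of the distributions on $[0,1]$ whose densities satisfy

$$|f^{(j)}|\le L\quad(0\le j\le k),\qquad|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{s-k}.$$

Let $\mathcal S\subset\mathcal H$ consist of those for which

$$\Delta_F(q)\le R_F'(q)^2/(2\mu)\quad\text{for all }q. \tag{9}$$

Condition (9) holds if $R_F$ is $\mu$-strongly concave. It also holds, with $\mu=f_0^2/(2L)$, if $F$ has a nondecreasing hazard rate and $f\ge f_0>0$. Indeed, $R_F'=-f\chi$, where the virtual value $\chi(q)=q-S_F(q)/f(q)$ has slope at least one. So $\Delta_F(q)\le L|\chi(q)||q-x_F|\le L\chi(q)^2$.

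The class $\mathcal S$ need not be convex, so we work directly from Lemma 1. *Worst-case regret* means the supremum of $\mathrm{Reg}_T$ over priors on $\mathcal S$.

### 4.1 The value of one observation

The class $\mathcal H$ is closed under mixtures. For $F\in\mathcal H$, the derivative $R_F'=S_F-qf$ is $3L$-Lipschitz. We need two further facts.

First, $\max R_F\ge R_F(1/(2L))\ge1/(4L)$ and $R_F(q)\le L(1-q)$. So every maximizer lies in $(0,1-1/(4L^2)]$.

Second, $\Delta_F(q)\ge R_F'(q)^2/(6L)$ for $q\in(0,1)$. To see this, move from $q$ to $q+R_F'(q)/(3L)$ and integrate $R_F'$. Revenue increases along the way, so the path cannot reach $0$ or $1$, where revenue vanishes.

Now fix a belief on $\mathcal S$, and let $G=R_F'(p)$ and $\sigma^2=\mathbb EG^2$. Apply (9) to $F$ and the second fact to $\bar F'$. For any square-integrable function $W$ of the signal at price $q$,

$$\sigma^2\ge2\mu\Phi,\qquad K(q)\ge c\,\mathbb E\big[\mathbb E[G\mid Y]^2\big]\ge c\,\frac{\mathbb E[GW]^2}{\mathbb EW^2}. \tag{10}$$

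**Lemma 4.** *Under partial censoring, $K(p)\ge c\Phi^{2+1/(2s)}$.*

*Proof.* We use a standard kernel estimate [Tsybakov, 2009]. Choose a bounded $\omega$ supported on $[0,1]$ with $\int\omega=1$ and $\int x^j\omega(x)\,dx=0$ for $1\le j\le k$. For $0<h\le1/(4L^2)$, the statistic

$$W=\mathbf 1\{v\ge p\}-\frac ph\,\omega\Big(\frac{v-p}h\Big)$$

is observable at price $p$. It satisfies $\mathbb EW^2\le C/h$, and Taylor's theorem gives $|\mathbb E[W\mid F]-G|\le Ch^s$. Take $h=c\sigma^{1/s}$ with $c$ small, which is admissible because $\sigma\le1+L$. Then $\mathbb E[GW]\ge\sigma^2-C\sigma h^s\ge\sigma^2/2$. By (10), $K(p)\ge c\sigma^4h\ge c\Phi^{2+1/(2s)}$. ∎

### 4.2 Regret Bounds

**Theorem 5.** *Under partial censoring, myopic pricing and elapsed-time KG have worst-case regret $\Theta(T^{1/(2s+1)})$. No strategy has a better rate, even with complete information. Standard KG has worst-case regret $\Theta(T^{(2s+1)/(4s+1)})$.*

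We prove the upper bounds here and the lower bounds in Section 6. Two observations will be used again in Section 5. First, for fixed $\gamma>0$ and any $y\ge0$,

$$K_t(q_t)\ge c(\Phi_t-y)_+^{1+1/\gamma}\ \text{ for all }t\quad\Longrightarrow\quad\mathbb E\Phi_t\le y+Ct^{-\gamma}. \tag{11}$$

Indeed, let $z_t=\mathbb E\Phi_t-y$. By (1) and Jensen's inequality, $z_{t+1}\le z_t-c(z_t)_+^{1+1/\gamma}$. While $z_{t+1}>0$, convexity gives $z_{t+1}^{-1/\gamma}\ge z_t^{-1/\gamma}+c/\gamma$, which proves (11).

Second, standard KG has $\ell_t(q_t)\le TK_t(q_t)$ by (2), and $\sum_{t\ge n}\mathbb EK_t(q_t)\le\mathbb E\Phi_n$ by (1). Each round costs at most one, so for every $n\ge1$,

$$\mathrm{Reg}_T\le n+2T\,\mathbb E\Phi_n. \tag{12}$$

*Proof of the upper bounds.* Let $\gamma=2s/(2s+1)$. For myopic pricing, Lemma 4 and (11) give $\mathbb E\Phi_t\le Ct^{-\gamma}$, and the regret is $\sum_t\mathbb E\Phi_t$.

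For a $t$-stalled belief, taking $q=p$ in (3) and using Lemma 4 gives $\Phi\le Ct^{-\gamma}$. Lemma 1 then bounds the regret of elapsed-time KG.

For standard KG, (2) gives $K_t(q_t)\ge K_t(p)/2$, so (11) applies again. Take $n=\lceil T^{1/(1+\gamma)}\rceil$ in (12). ∎

## 5 Pricing with fully censored information

The seller can no longer see the slope of the revenue curve at her own price. However, some nearby price is always informative about that slope.

**Lemma 6.** *Under full censoring, there is $c_1>0$ with the following property. For every belief on $\mathcal S$ and every $0<h\le c_1\Phi^{1/(2s)}$, some price $x$ has $\ell(x)\le Ch^2$ and $K(x)\ge ch^2\Phi^2$.*

*Proof.* Choose $w_0,\dots,w_{k+1}$ so that $\sum_jw_jP(j/(k+1))=P'(0)$ for every polynomial $P$ of degree at most $k+1$. For small $c_1$, the prices $x_j=p+jh/(k+1)$ lie in $[0,1]$. By Taylor's theorem and (10),

$$\Big|G-h^{-1}\sum_jw_jR_F(x_j)\Big|\le Ch^s\le\sigma/2.$$

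Multiply by $G$ and take expectations. It follows that some $x=x_j$ has $|\mathbb E[GR_F(x)]|\ge ch\sigma^2$. Now apply (10) with $W=xY$. Finally, $\ell(x)\le Ch^2$ because $R_{\bar F}'(p)=0$. ∎

**Theorem 7.** *Under full censoring, the worst-case regret is $\Theta(T)$ for myopic pricing, $\Theta(T^{(s+1)/(2s+1)})$ for standard KG, and $\Theta(\sqrt T)$ for elapsed-time KG. No strategy has a rate better than $\sqrt T$.*

*Proof of the upper bounds.* The myopic bound is trivial.

For a $t$-stalled belief, use Lemma 6 with $h=c_1\sqrt\Phi$, which is allowed because $\Phi\le1$. Then (3) gives $t\Phi^3\le C\Phi$, so $\Phi\le Ct^{-1/2}$. Lemma 1 gives the bound for elapsed-time KG.

For standard KG, take $h=c_1\Phi_t^{1/(2s)}$ and let $y=CT^{-1/2}$ with $C$ large. Whenever $\Phi_t\ge y$, Lemma 6 gives $M_t\ge cTh^2\Phi_t^2$. By (2), $K_t(q_t)\ge c\Phi_t^{2+1/s}$. Thus (11) holds with $\gamma=s/(s+1)$. Take $n=\lceil T^{1/(1+\gamma)}\rceil$ in (12). ∎

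The rates in Theorems 5 and 7 also hold for the discounted regret $\mathbb E\sum_t\delta^{t-1}\Delta_F(q_t)$ with $\delta=1-1/T$. This quantity is at least $\mathrm{Reg}_T/e$, and it obeys (12). For the two strategies that ignore $T$, it is the average of $\mathrm{Reg}_N$ over a geometric $N$ with mean $T$, so Jensen's inequality applies.

## 6 Worst-Case Analysis

### 6.1 Two-point priors

Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=0$ and $\varphi'(0)=\varphi(1/2)=1$. Choose parameters

$$0<h\le r\le\tfrac1{10},\qquad0<\varepsilon\le ah^s,\qquad0\le\eta\le ar^{s+1}, \tag{13}$$

where $a\le1$ is a small constant. Define

$$g(x)=\varepsilon h\,\varphi\Big(\frac{x-1/2}h\Big)+\eta\,\varphi\Big(\frac{x-1/2+3r}r\Big).$$

The prior puts equal mass on the demand curves $S_\pm(x)=1-x\pm g(x)$. The first bump moves the optimal price. The second makes some costly prices informative.

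By (13), the order-$s$ Hölder norm of $g'$ and the supremum of $|g''|$ are at most $Ca$. Let $D(x)=xg(x)$. For small $a$, both distributions lie in $\mathcal H$, with $|g'|\le1/2$ and $|D''|\le\min(1/2,2-\mu)$. Their revenue curves are then $\mu$-strongly concave, so they lie in $\mathcal S$.

Let $m$ be the posterior mean of the sign, and let $m'$ be its value after one more observation. The mean revenue curve is $R_m(x)=x(1-x)+mD(x)$, and $1\le-R_m''\le3$. Since $D'(1/2)=\varepsilon/2$, its maximizer $p$ is within $\varepsilon/2$ of $1/2$, and $D'(p)\in[\varepsilon/4,3\varepsilon/4]$. As $R_{m'}'(p)=(m'-m)D'(p)$, equation (1) gives

$$\Phi\asymp\varepsilon^2(1-m^2),\qquad K(q)\asymp\varepsilon^2\,\mathbb E(m'-m)^2. \tag{14}$$

Write the two signal laws at price $q$ as $(1\pm\xi)P_0$, where $P_0$ is the law under uniform valuations and $|\xi|\le1/2$. Bayes' rule gives $m'-m=(1-m^2)\xi/(1+m\xi)$. Put $J(q)=\int\xi^2dP_0$. Since $m_t$ is a martingale starting at zero,

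$$\mathbb E(m'-m)^2\asymp(1-m^2)^2J(q),\qquad\mathbb Em_t^2\le C\sum_{i<t}\mathbb EJ(q_i). \tag{15}$$

Under complete information, partial censoring and full censoring, respectively, $J(q)$ equals

$$\int_0^1(g')^2,\qquad\frac{g(q)^2}q+\int_q^1(g')^2,\qquad\frac{g(q)^2}{q(1-q)},$$

with $0/0=0$.

### 6.2 Limits on all strategies

Under complete information or partial censoring, take $\eta=0$, $r=1/10$, $\varepsilon=ah^s$ and $h=cT^{-1/(2s+1)}$ with $c$ small. Then $J\le C\varepsilon^2h$, so (15) gives $\mathbb Em_t^2\le1/2$ for $t\le T$. By (14), every strategy has $\mathrm{Reg}_T\ge cT\varepsilon^2\asymp T^{1/(2s+1)}$.

Under full censoring, take $\eta=0$ and $h=r=1/10$. Then

$$J(q)\le C\varepsilon^2(q-1/2)^2\le C\varepsilon^2\big(\Delta_\pm(q)+\varepsilon^2\big). \tag{16}$$

Let $\varepsilon=cT^{-1/4}$ with $c$ small. Either $\mathrm{Reg}_T>T\varepsilon^2$, or (15) gives $\mathbb Em_t^2\le CT\varepsilon^4\le1/2$ for all $t\le T$. In both cases $\mathrm{Reg}_T\ge cT\varepsilon^2\asymp\sqrt T$.

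### 6.3 Too little and too much look-ahead

Small weights lead to the confounding-price trap of Harrison *et al.* (2012).

**Lemma 8.** *Under full censoring, if $\lambda_t\le\Lambda$ for all $t\le T$, then some two-point prior gives $\mathrm{Reg}_T\ge cT/\sqrt{1+\Lambda}$.*

*Proof.* Use the prior in (16) with $\varepsilon=c(1+\Lambda)^{-1/4}$ and $c$ small. At $m=0$ we have $\ell(q)=(q-1/2)^2$ and $K(q)\le C\varepsilon^4\ell(q)$. So only $q=1/2$ satisfies (2). Since $g(1/2)=0$, the belief never changes, and each round costs $\Phi\asymp\varepsilon^2$. ∎

Taking $\Lambda=0$ gives the linear regret of myopic pricing. Large weights have the opposite effect: the seller buys information that costs more than it is worth.

**Lemma 9.** *There are constants $A,c_0,C_0$ with the following property. Assume (13). Under partial censoring let $\eta^2=A\varepsilon^2h$ and $r=1/10$; under full censoring let $\eta^2=A\varepsilon^2h^2$. Then a look-ahead strategy has expected regret at least $r^2/2$ in every round $t\le c_0/\eta^2$ for which $\lambda_t\varepsilon^2\eta^2\ge C_0r^2$.*

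*Proof.* Take $A\ge1$, and let $q^\circ=1/2-5r/2$. The formulas for $J$ give

$$J\le C\eta^2\ \text{ everywhere},\qquad J(q)\le C\eta^2/A\ \text{ for }q\ge1/2-2r,\qquad J(q^\circ)\ge\eta^2.$$

For small $c_0$, (15) gives $\mathbb Em_t^2\le1/8$. So $|m_t|\le1/2$ with probability at least $1/2$.

On that event, $K(q^\circ)\ge c_2\varepsilon^2\eta^2$ for a constant $c_2$, while $\ell(q^\circ)\le Cr^2$. For large $C_0$ it follows that $M_t\ge\lambda_tc_2\varepsilon^2\eta^2/2$. For large $A$, every $q\ge1/2-2r$ has $K(q)\le c_2\varepsilon^2\eta^2/8$, and so violates (2). The seller therefore quotes a price below $1/2-2r$ and loses at least $(2r-\varepsilon/2)^2/2\ge r^2$. ∎

For standard KG, take $r=1/10$ and $\varepsilon=ah^s$, and choose $h$ so that $(T-1)\varepsilon^2\eta^2=C_0r^2$. Then $h\asymp T^{-1/(4s+1)}$ under partial censoring and $h\asymp T^{-1/(4s+2)}$ under full censoring. For large $T$, (13) holds and $c_0/\eta^2\le T$. Lemma 9 gives $\mathrm{Reg}_T\ge c/\eta^2$, which has order $T^{(2s+1)/(4s+1)}$ and $T^{(s+1)/(2s+1)}$, respectively. This completes the proofs of Theorems 5 and 7.

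The two lemmas also determine the right weight. Let $\mathcal F_1$ consist of the members of $\mathcal H$, for $s=1$, whose revenue curves are $\mu$-strongly concave. This class satisfies Assumption A and contains the two-point examples above. So $V(T)\asymp\sqrt T$ for $\mathcal F_1$ under full censoring.

**Theorem 10.** *Let $(\lambda_t)$ be a fixed nondecreasing sequence. Suppose that, under full censoring, its look-ahead strategy has regret $O(\sqrt T)$ uniformly over priors on $\mathcal F_1$. Then $\lambda_t=\Theta(t)$.*

*Proof.* Lemma 8 with $\Lambda=\lambda_T$ gives $\lambda_T=\Omega(T)$.

For the other direction, fix $n$ and use the full-censoring prior of Lemma 9. Take $\varepsilon=ah$, and choose $h$ so that $c_0/\eta^2=2n$. Then $\varepsilon^2\asymp h^2\asymp\eta\asymp n^{-1/2}$. Set

$$r^2=\min\{1/100,\ \lambda_n\varepsilon^2\eta^2/C_0\}\asymp\min\{1,\ \lambda_nn^{-3/2}\}.$$

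Condition (13) holds when $n$ and $\lambda_n/n$ are both large. Applying Lemma 9 to rounds $n,\dots,2n$ gives

$$\mathrm{Reg}_{2n}\ge c\sqrt n\,\min\{\sqrt n,\ \lambda_n/n\}.$$

So $\lambda_n/n$ must be bounded. ∎

### 6.4 The role of smoothness

Smoothness cannot be dropped from Theorem 2 or Theorem 5. Let $p=0.52$, and put equal prior mass on

$$S_1(x)=1-x,\qquad S_2(x)=1-x-\tfrac12x(p-x)_+ .$$

Both revenue curves are strongly concave, but the second has a kink at $p$. A mixture with weight $w$ on $S_2$ has right derivative $-0.04$ at $p$ and left derivative $-0.04+0.1352w$. So $p$ is its unique optimal price whenever $w\ge0.3$.

The ratio of the second density to the first is at least $0.74$. One observation therefore leaves $w>0.42$, and $K\equiv0$. Whatever the weights, the seller quotes $p$. Under either partial or full censoring she learns nothing there, and her regret is $0.0002\,T$. Yet $V(T)=o(T)$ on the class of mixtures of $S_1$ and $S_2$, since $w$ can be estimated from sales at price $1/4$.

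## 7 Conclusions

When purchasers reveal their valuations, the seller sees the slope of a smooth revenue curve at her current price, and myopic pricing already attains the minimax rate. When only sales are visible, she needs to look ahead. In both cases, weighting the look-ahead by the remaining horizon can make her overpay for information. Weighting it by the elapsed time corrects this, and under Assumption A the correction works for every censoring mechanism.

Our guarantees are for Bayes regret with a correctly specified prior and exact updates. They do not cover misspecification, moment-matching approximations, or the unknown support endpoint of the uniform–Pareto model. We do not know whether the factors $d^2$ and $\log\log T$ in Theorem 2 can be removed.

## References

[Bastani *et al.*, 2021] H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3), 2021.

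[Besbes *et al.*, 2022] O. Besbes, J. M. Chaneton, and C. C. Moallemi. The exploration-exploitation trade-off in the newsvendor problem. *Stochastic Systems*, 12(4), 2022.

[Broder and Rusmevichientong, 2012] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4):965–980, 2012.

[Cesa-Bianchi *et al.*, 2015] N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Regret minimization for reserve prices in second-price auctions. *IEEE Transactions on Information Theory*, 61(1), 2015.

[Chen *et al.*, 2024] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. In *Advances in NeurIPS*, 2024.

[Chhabra *et al.*, 2018] M. Chhabra, S. Das, and I. Ryzhov. The promise and perils of myopia in dynamic pricing with censored information. In *Proceedings of IJCAI*, pages 4994–5001, 2018.

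[Dai *et al.*, 2026] Y. Dai, T. Lin, and A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.

[Donoho and Liu, 1991] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II and III. *Annals of Statistics*, 19(2), 1991.

[Frazier *et al.*, 2008] P. I. Frazier, W. B. Powell, and S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization*, 47(5):2410–2439, 2008.

[Gill and Levit, 1995] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[Harrison *et al.*, 2012] J. M. Harrison, N. B. Keskin, and A. Zeevi. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3):570–586, 2012.

[Keskin and Zeevi, 2014] N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5):1142–1167, 2014.

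[Kleinberg and Leighton, 2003] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for on-line posted-price auctions. In *Proceedings of FOCS*, pages 594–605, 2003.

[Lattimore, 2022] T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

[Lattimore and Szepesvári, 2019] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *Proceedings of COLT*, 2019.

[Russo and Van Roy, 2018] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 66(1), 2018.

[Ryzhov *et al.*, 2012] I. O. Ryzhov, W. B. Powell, and P. I. Frazier. The knowledge gradient algorithm for a general class of online learning problems. *Operations Research*, 60(1):180–195, 2012.

[Slivkins *et al.*, 2025] A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

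[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Wang and Powell, 2018] Y. Wang and W. B. Powell. Finite-time analysis for the knowledge-gradient policy. *SIAM Journal on Control and Optimization*, 56(2), 2018.
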